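# The Rank of a Third-Order Tensor with a Vandermonde Factor: Exact Formula for Distinct Generators, Approximation and Complexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under the spatial smoothing condition of Sørensen and De Lathauwer, the number of terms in a Canonical Polyadic Decomposition with a Vandermonde factor is the rank of a matrix. We study the minimal number of terms for arbitrary $N\times m\times n$ tensors, with exact data and unrestricted complex generators. For distinct generators we give a formula that holds for every tensor. It consists of dimensions obtained from block Hankel kernels and the vertex cover number of a graph on $N$ vertices. For rational data it can be evaluated in polynomial time if any one dimension is bounded, while the general problem is NP-hard. When generators may repeat, we approximate the minimum within a factor 3 in polynomial time, and we classify the formats in which it can be computed exactly. It is computable in polynomial time if one dimension is at most two. It is NP-hard for $N\times3\times3$ tensors, and for $N\times n\times n$ tensors with any fixed $N\ge3$.**

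***Index Terms*—tensor rank, canonical polyadic decomposition, Vandermonde matrix, block Hankel matrix, partial realization, computational complexity.**

## I. Introduction

A Canonical Polyadic Decomposition (CPD) writes a tensor as a shortest sum of rank-1 terms. In array processing and wireless communication one factor matrix is often Vandermonde, because uniform sampling turns each source into an exponential [1]–[3]. Sørensen and De Lathauwer [1] proved that, if two spatially smoothed factor matrices have full column rank, then the decomposition is unique and its length is the rank of a matrix. They contrasted this with the NP-hardness of unconstrained tensor rank [4], [5]. They also observed that their algorithm computes only part of the decomposition when generators repeat.

This leaves a basic question. What is the number of terms when their condition fails, and does the Vandermonde structure keep it tractable? We address this question for third-order tensors with exact data and complex generators, and obtain three results.

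1. With distinct generators, the minimal number of terms of *every* tensor is given by an explicit formula (Theorem III.1). It can be evaluated in polynomial time if one dimension is bounded. In general the minimum is NP-hard to compute (Theorem IV.1).
2. With repeated generators allowed, a number computable in polynomial time is within a factor 3 of the minimum for *every* tensor (Theorem III.3). Ranks of smoothed matrices can be wrong by an unbounded factor.
3. With repeated generators allowed, exact computation takes polynomial time if one dimension is at most two. Apart from formats that compress to bounded size, it is NP-hard in all other cases (Theorem IV.5). This includes $N\times3\times3$ tensors, for which unconstrained rank is a problem of bounded size.

The rest of the introduction fixes notation. Section II reviews earlier results and translates the problem into one about polynomial matrices. Section III contains the rank formulas and algorithms. Section IV proves the hardness results and the classification. Section V concludes.

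### A. Notation

The Khatri-Rao product is $\odot$, the column space is $\mathrm{Col}(\cdot)$, and $e_i$ is a unit vector. The module of polynomial vectors is $\mathbb C^n[z]$, and $v'$ is the derivative of $v$. The symbol $O(z^k)$ refers to entrywise growth as $z\to\infty$. "Generic" means outside a proper algebraic subset. In statements about running time the tensor has rational entries written in binary, and decompositions are over $\mathbb C$.

### B. Vandermonde Structured Rank

Let $\mathcal X\in\mathbb C^{N\times m\times n}$, $N\ge2$, have slices $X_0,\dots,X_{N-1}\in\mathbb C^{m\times n}$. A Vandermonde structured decomposition of length $R$ is a representation

$$X_k=\sum_{r=1}^R z_r^k\,b_rc_r^T=BZ^kC^T,\qquad 0\le k<N, \tag{1}$$

where $Z=\mathrm{diag}(z_1,\dots,z_R)$ holds the *generators* and $0^0=1$. We write $r_V(\mathcal X)$ for the least length, and $r_D(\mathcal X)$ for the least length with distinct generators. Neither changes if the slices are transposed or padded with zero rows and columns.

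## II. CPD with a Vandermonde Factor Matrix

### A. Existing Uniqueness Result

Call (1) *unique* if its terms are nonzero and every decomposition of length at most $R$ consists of the same rank-1 terms. Let $A^{(K)}$ be the $K\times R$ Vandermonde matrix with generators $z_r$.

**Theorem II.1** ([1, Corollary III.3]). *If the generators are distinct, and $A^{(K-1)}\odot B$ and $A^{(L)}\odot C$ have full column rank for some $K+L=N+1$, then (1) is unique.*

Spatial smoothing remains the basis of the uniqueness theory in the recent survey [3]. The condition is in fact necessary. This is essentially the classical uniqueness criterion for partial realizations [6], [7], and we include the short argument.

**Proposition II.2.** *If (1) is unique and $R\ge1$, then the hypotheses of Theorem II.1 hold.*

*Proof:* Two terms with the same generator can be merged or split differently, so the generators are distinct. Let $\alpha,\beta$ be the least integers for which $A^{(\alpha)}\odot B$ and $A^{(\beta)}\odot C$ have full column rank. Choose nonzero $x,y$ with $BZ^kx=0$ for $k<\alpha-1$ and $CZ^ky=0$ for $k<\beta-1$.

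Replacing $Z$ by $Z+\epsilon xy^T$ leaves $BZ^kC^T$ unchanged for $k<\alpha+\beta-1$. For $k=\alpha+\beta-1$ it adds $\epsilon BZ^{\alpha-1}xy^TZ^{\beta-1}C^T\ne0$. The new matrix is diagonalizable for small $\epsilon$. Thus $\alpha+\beta>N$ would give a second decomposition. Hence $\alpha+\beta\le N$, and we take $K=\alpha+1$. ∎

Beyond Theorem II.1 there is therefore no uniqueness, and what remains to be determined is the minimal length.

### B. Existing Rank Results

For $m=n=1$ the problem is solved by Sylvester's method for binary forms, see [8]. For $N=2$ it is the rank problem for pencils, solved by Grigoriev and Ja'Ja', see [9], [10]. Both classical results also allow a generator at infinity.

If $Z$ in (1) may be an arbitrary square matrix, then one obtains the minimal partial realization problem, which is solved by block Hankel ranks [6], [7]. Its solutions correspond to *confluent* Vandermonde factorizations [11]. We are not aware of an earlier determination of $r_D$ or $r_V$ for general formats, or of their complexity.

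### C. Polynomial Denominators

We use matrix fractions in the manner of [12, Ch. 6]. For each *level* $a\ge0$, consider the block Hankel kernel

$$\mathcal K_a=\Big\{v=\sum_{i=0}^a v_iz^i\in\mathbb C^n[z]:\ \sum_{i=0}^aX_{k+i}v_i=0\ \text{ for }0\le k<N-a\Big\}.$$

We have $\mathcal K_a+z\mathcal K_a\subseteq\mathcal K_{a+1}$. For $a\ge N$ there are no conditions. Put $\kappa_a=\dim\{v_a:v\in\mathcal K_a\}$.

A *profile* is a nondecreasing sequence $s=(s_a)_{a\ge0}$ of nonnegative integers that is eventually equal to $n$. Its column degrees are $f_j=\min\{a:s_a\ge j\}$, $1\le j\le n$, and its degree is

$$\deg s=\sum_j f_j=\sum_{a\ge0}(n-s_a).$$

For instance, $\kappa$ is a profile, and $\deg\kappa$ is the order of a minimal partial realization.

Let $\mathcal P(s)$ be the linear space of $n\times n$ matrices whose $j$th column lies in $\mathcal K_{f_j}$. Call $P\in\mathcal P(s)$ a *denominator* if $\deg\det P=\deg s$. Equivalently, the coefficient vectors of $z^{f_j}$ in the respective columns are independent. Choosing columns successively shows that a denominator exists if and only if $s_a\le\kappa_a$ for all $a$. A generic element of $\mathcal P(s)$ is then a denominator.

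For a nonsingular polynomial matrix $P$, the order of $\det P$ at $p\in\mathbb C$ is at least $\dim\ker P(p)$. By the Smith form, equality holds at every $p$ exactly when $P^{-1}$ has only simple poles. We then call $P$ *semisimple*. In that case

$$P(p)x=0\ \text{ and }\ P'(p)x\in\mathrm{Col}\,P(p)\quad\Longrightarrow\quad x=0. \tag{2}$$

Indeed, the hypothesis gives a $y$ such that $(z-p)^2$ divides $P(z)(x+(z-p)y)$, and we multiply by $P^{-1}$.

**Lemma II.3.** *The least degree of a semisimple denominator is $r_V(\mathcal X)$. The least degree of a denominator with squarefree determinant is $r_D(\mathcal X)$.*

*Proof:* Put $F=\sum_{k<N}X_kz^{-k-1}$. Let $P$ be a semisimple denominator and let $Q$ be the polynomial part of $FP$. By the definition of $\mathcal K_{f_j}$, column $j$ of $FP-Q$ is $O(z^{f_j-N-1})$. Hence $QP^{-1}=F+O(z^{-N-1})$.

This matrix has simple poles, and its residue at $p$ has rank at most $\dim\ker P(p)$. It is therefore a sum of at most $\deg\det P$ terms $b_rc_r^T/(z-z_r)$. The $z_r$ are distinct if $\det P$ is squarefree. Expansion at infinity gives (1).

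Conversely, given (1), let $P$ be a column reduced basis [12] of the module $\{v:c_r^Tv(z_r)=0\text{ for all }r\}$. A member of this module of degree $a$ lies in $\mathcal K_a$. So $P$ is a denominator, and its degree is the codimension of the module, which is at most $R$. The module contains $\pi\,\mathbb C^n[z]$ for a squarefree polynomial $\pi$, so $P$ is semisimple. If the generators are distinct, then at most one condition is imposed at each point, and $\det P$ is squarefree. ∎

Taking $P$ diagonal with generic entries of degree $N$ shows that $r_V\le r_D\le Nn$. We also need an elementary form of Bertini's theorem.

**Lemma II.4.** *Let $\phi(z,x)\neq0$ be a polynomial of degree at most one in each coordinate of $x$. Let $g(z)$ be the greatest common divisor (gcd) of its coefficients as a polynomial in $x$, and let $\pi(z)\ne0$. For generic $x$, the polynomial $\phi(\cdot,x)/g$ is squarefree and coprime to $\pi$.*

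*Proof:* A repeated factor of $\phi/g$ cannot involve $x$, so it would divide all coefficients. Thus $\phi/g$ is squarefree, also over $\mathbb C(x)$, and its discriminant in $z$ is not identically zero. Its value at each root of $\pi$ is likewise a nonzero polynomial in $x$. ∎

The lemma applies to $\det P$, with $x$ the coordinates of the columns of $P\in\mathcal P(s)$.

## III. New Results for the Vandermonde Structured Rank

For $p\in\mathbb C$ define

$$U_a(p)=\{v(p):v\in\mathcal K_a\},\qquad W_a(p)=U_a(p)+\{v'(p):v\in\mathcal K_a,\ v(p)=0\}.$$

Both spaces increase with $a$. We obtain two profiles,

$$\sigma_a=\min\Big(\kappa_a,\ 1+\min_p\dim U_a(p)\Big),\qquad \omega_a=\min\Big(\kappa_a,\ \min_p\dim W_a(p)\Big).$$

### A. Distinct Generators

Let $\Gamma(\mathcal X)$ be the graph on $\{0,\dots,N-1\}$ in which levels $a\le b$ are joined if, for some $p$,

$$\dim U_a(p)=\sigma_a-1,\qquad \dim U_b(p)=\sigma_b-1,\qquad W_a(p)\subseteq U_b(p). \tag{3}$$

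Loops are allowed. Let $\tau$ denote the least size of a vertex cover, that is, of a set of vertices meeting every edge and every loop.

**Theorem III.1.** *For every $\mathcal X\in\mathbb C^{N\times m\times n}$,*

$$r_D(\mathcal X)=\sum_{a=0}^{N-1}(n-\sigma_a)+\tau(\Gamma(\mathcal X)). \tag{4}$$

*Proof:* *Lower bound.* Let $P$ be a denominator with profile $s$ and squarefree determinant. Let $P_a$ consist of its first $s_a$ columns, which lie in $\mathcal K_a$. Since $P(p)$ has rank at least $n-1$, the matrix $P_a(p)$ has rank at least $s_a-1$. Together with $s_a\le\kappa_a$ this gives $s_a\le\sigma_a$.

Suppose that (3) holds with $s_a=\sigma_a$ and $s_b=\sigma_b$. Then $P_a(p)x=0$ for some $x\ne0$, and $\mathrm{Col}\,P_b(p)=U_b(p)$. Hence

$$P_a'(p)x\in W_a(p)\subseteq U_b(p)\subseteq\mathrm{Col}\,P(p),$$

contrary to (2). The levels with $s_a<\sigma_a$ thus form a vertex cover, and $\deg s\ge\deg\sigma+\tau$.

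*Upper bound.* Let $\mathcal C$ be a minimum vertex cover. Put $s_a=\sigma_a-1$ for $a\in\mathcal C$ and $s_a=\sigma_a$ otherwise. Levels with $\sigma_a=0$ are isolated, so $s_a\ge0$.

We check that $s$ is nondecreasing. Otherwise there is an $a$ with $\sigma_a=\sigma_{a+1}$, $a\notin\mathcal C$ and $a+1\in\mathcal C$. By minimality, some edge or loop is covered by $a+1$ alone. Let $p$ witness it. Then

$$\sigma_a-1\le\dim U_a(p)\le\dim U_{a+1}(p)=\sigma_a-1,$$

so $U_a(p)=U_{a+1}(p)$. Also $W_a(p)\subseteq W_{a+1}(p)$. Hence (3) survives when $a+1$ is replaced by $a$. This gives an uncovered edge or loop, a contradiction.

Now fix $p$. We construct $P\in\mathcal P(s)$ whose determinant has order at most one at $p$. Write $U^k=U_{f_k}(p)$. Then $\dim U^k\ge k-1$, and we call $k$ *tight* if equality holds. If no index is tight, we choose columns with independent values at $p$.

Otherwise, let $i$ and $j$ be the first and last tight indices. For tight $k$,

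$$k\le s_{f_k}\le\sigma_{f_k}\le\dim U^k+1=k.$$

So $f_i$ and $f_j$ lie outside $\mathcal C$ and satisfy the two equalities in (3). They are not joined, and therefore some $v\in\mathcal K_{f_i}$ has $v(p)=0$ and $v'(p)\notin U^j$.

Take $v$ as column $i$. Choose the other columns up to $j$ successively, with independent values at $p$. This is possible because $\dim U^k\ge k$ for $k<i$ and $\dim U^k\ge k-1$ for $i<k\le j$. These $j-1$ values lie in $U^j$, so together with $v'(p)$ they are independent. Since $\dim U^k\ge k$ for $k>j$, the values of the remaining columns can be chosen to complete a basis. Then $\det P$ has a simple root at $p$.

The gcd of the determinants on $\mathcal P(s)$ is therefore squarefree. By Lemma II.4, a generic $P\in\mathcal P(s)$ is a denominator with squarefree determinant. Its degree is $\deg\sigma+\tau$, and Lemma II.3 completes the proof. ∎

### B. Algorithm

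The proof is constructive and is summarized in Algorithm 1.

> **Algorithm 1** A shortest decomposition with distinct generators.
>
> **Input:** $X_0,\dots,X_{N-1}$.
> 1. Compute the kernels $\mathcal K_a$, the profile $\sigma$ and the graph $\Gamma(\mathcal X)$.
> 2. Find a minimum vertex cover, and lower $\sigma$ by one on it to obtain $s$.
> 3. Choose a generic $P\in\mathcal P(s)$.
> 4. Compute the polynomial part $Q$ of $\big(\sum_kX_kz^{-k-1}\big)P$.
>
> **Output:** the roots $z_r$ of $\det P$ and the residues $b_rc_r^T$ of $QP^{-1}$.

**Corollary III.2.** *For rational tensors, $\sigma$, $\omega$ and $\Gamma(\mathcal X)$ are computable in polynomial time. So is $r_D(\mathcal X)$, if one of $N,m,n$ is bounded.*

*Proof:* Take $\kappa_a$ elements of $\mathcal K_a$ with independent coefficients of $z^a$. One maximal minor of the matrix that they form is a nonzero rational polynomial. Away from its roots, $\dim U_a(p)\ge\kappa_a$, so only these roots matter for $\sigma_a$, $\omega_a$ and (3). Factor the minor over $\mathbb Q$ in polynomial time [13]. For each irreducible factor $\pi$, carry out the required linear algebra in $\mathbb Q[z]/(\pi)$.

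For bounded $N$, enumerate all vertex covers. For bounded $n$, the proof of Theorem III.1 shows that a minimum cover has the form $\{a:s_a<\sigma_a\}$ for a profile with all $f_j\le N$. There are at most $(N+1)^n$ such profiles. For bounded $m$, transpose the slices. ∎

### C. Repeated Generators

Repeated generators can nearly halve the length, as Table I shows. The table also shows that the partial realization order, which bounds the ranks of all smoothed matrices, is not within a constant factor of $r_V$.

| Tensor | $\deg\kappa$ | $\deg\omega$ | $r_V$ | $r_D$ |
|---|---|---|---|---|
| $m=n=1$, $N\ge3$, $X_1=1$, other slices $0$ | $2$ | $N-1$ | $N-1$ | $N-1$ |
| $N=2$, $X_0=I_n$, $X_1=0$ | $n$ | $n$ | $n$ | $2n-1$ |

TABLE I. Values given by Theorems III.1 and III.3.

**Theorem III.3.** *For every $\mathcal X\in\mathbb C^{N\times m\times n}$,*

$$\deg\omega\le r_V(\mathcal X)\le3\deg\omega. \tag{5}$$

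*Moreover, $r_V(\mathcal X)=\deg\omega$ if $N=2$ or $n=1$.*

The two cases of equality are the analogues, for finite generators, of the results of Ja'Ja' and Sylvester. For the upper bound we prescribe a semisimple structure at the roots of one denominator, and then bound the cost of doing so.

*Proof:* *Lower bound.* Let $P$ be a semisimple denominator with profile $s$, and define $P_a$ as before. By (2), $P_a'(p)$ maps $\ker P_a(p)$ injectively into $\mathbb C^n/\mathrm{Col}\,P_a(p)$. Hence $\dim W_a(p)\ge s_a$ for every $p$. It follows that $s_a\le\omega_a$.

*Upper bound.* Fix any denominator $P_0$ with profile $\omega$, and put

$$\mathcal L=\{v\in\mathbb C^n[z]:v(p)\in\mathrm{Col}\,P_0(p)\text{ for all }p\}.$$

This module contains the columns of $P_0$. It is defined by $c\le\deg\omega$ conditions of the form $\gamma^Tv(p)=0$. It contains $\pi\,\mathbb C^n[z]$, where $\pi$ is the squarefree part of $\det P_0$, so a basis matrix $T$ of $\mathcal L$ is semisimple.

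For a subspace $V\subseteq\mathcal L$, let $\nu_p(V)$ be the dimension of its image in $\mathcal L/(z-p)\mathcal L$. This is the dimension of $\{(T^{-1}v)(p):v\in V\}$. Let $\mathcal M_a$ be the $\mathbb C[z]$-span of $\mathcal K_a$.

*Step 1: $\nu_p(\mathcal M_a\cap\mathcal L)\ge2\omega_a-n$ for all $a$ and $p$.*

Put $U=\mathrm{Col}\,P_0(p)$ and $k=n-\dim U$. Among the first $\omega_a$ columns of $P_0$, at least $\omega_a-k$ have independent values at $p$.

Every element of $W_a(p)$ equals $v'(p)$ for some $v\in\mathcal M_a$ with $v(p)=0$. Multiply $v$ by a polynomial that equals one at $p$ and vanishes at the roots of $\det P_0$ other than $p$. This puts $v$ in $\mathcal L$ without changing $v(p)$ or $v'(p)$. We thus find at least $\omega_a-(n-k)$ elements of $\mathcal M_a\cap\mathcal L$ that vanish at $p$ and whose derivatives there are independent modulo $U$.

An element of $(z-p)\mathcal L$ vanishes at $p$ and has its derivative in $U$. So the two families together are independent modulo $(z-p)\mathcal L$. Adding their sizes proves the claim.

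*Step 2: there are integers $c_a\ge0$ with $\sum_ac_a\le c$ such that $\mathcal M_a\cap\mathcal L$ is spanned over $\mathbb C[z]$ by $\mathcal K_a\cap\mathcal L$ and $c_a$ further elements.*

We impose the conditions one at a time, as in recursive algorithms for matrix Padé approximation [14]. Initially all $c_a$ are zero. Suppose that the statement holds for an intermediate module $\mathcal L'$, and let $\lambda(v)=\gamma^Tv(p)=0$ be the next condition. Let $a_0$ be the least level at which $\lambda$ is nonzero on $\mathcal K_a\cap\mathcal L'$, or $\infty$ if there is none.

For $a<a_0$, all of $\mathcal K_a\cap\mathcal L'$ satisfies the new condition. Modulo its span, we pass to a submodule of a module spanned by $c_a$ elements. Over the principal ideal domain $\mathbb C[z]$, this submodule is again spanned by $c_a$ elements.

For $a\ge a_0$, take $u\in\mathcal K_{a_0}\cap\mathcal L'$ with $\lambda(u)=1$. Replace each spanning element $v$ by $v-\lambda(v)u$, and add $(z-p)u$. These elements span $\mathcal M_a\cap\mathcal L'\cap\ker\lambda$. The replacement keeps elements of $\mathcal K_a$ in $\mathcal K_a$, and $(z-p)u\in\mathcal K_a$ if $a>a_0$. Thus only $c_{a_0}$ increases, and it increases by one.

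*Step 3: construction of the denominator.* Define

$$s_a=\max\Big(0,\ \max_{b\le a}(2\omega_b-n-c_b)\Big).$$

This is a profile with $s_a\le\omega_a$. By Steps 1 and 2, $\nu_p(\mathcal K_a\cap\mathcal L)\ge s_a$ for all $a$ and $p$.

Consider the matrices in $\mathcal P(s)$ whose columns lie in $\mathcal L$. One of them is a denominator, obtained by multiplying the columns of $P_0$ by powers of $z$. For each $p$, choosing columns successively gives one for which $T^{-1}P$ is invertible at $p$. By Lemma II.4, a generic such $P$ is a denominator for which $\det(T^{-1}P)$ is squarefree and coprime to $\det T$. Then $P^{-1}=(T^{-1}P)^{-1}T^{-1}$ has only simple poles. Consequently,

$$r_V(\mathcal X)\le\deg s\le\sum_a\big(2(n-\omega_a)+c_a\big)\le3\deg\omega .$$

*Cases of equality.* If $n=1$, then $\mathcal K_{\deg\omega}$ contains a polynomial of degree $\deg\omega$ and has no common double root. Lemma II.4 applies.

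Let $N=2$, so that $\omega_0=\dim\mathcal K_0$. Fix $p$ and put $k=\max(0,\omega_1-\dim U_1(p))$. Every $P\in\mathcal P(\omega)$ has $\dim\ker P(p)\ge k$.

On the other hand, choose the first $\omega_1-k$ columns with independent values at $p$, starting with a basis of $\mathcal K_0$. Choose the next $k$ columns in $\mathcal K_1$ so that they vanish at $p$ and their derivatives are independent modulo $U_1(p)$. This is possible since $\dim W_1(p)\ge\omega_1$. Complete these values and derivatives to a basis by constant columns. The resulting determinant has order $k$ at $p$. So the gcd of all determinants has order at most $k$ there, and by Lemma II.4 a generic $P\in\mathcal P(\omega)$ is semisimple. ∎

### D. Slices with Two Columns

**Theorem III.4.** *For rational tensors with $\min(m,n)\le2$, the rank $r_V(\mathcal X)$ is computable in polynomial time.*

*Proof:* We may assume $n=2$. For each pair $f_1\le f_2$ with $f_1+f_2\le2N$, we test whether a semisimple denominator $[v_1,v_2]$ with these degrees exists.

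Reject if $V_1=\mathcal K_{f_1}$ is zero. Otherwise let $e(z)$ be the gcd of all entries of its elements. We maintain a monic squarefree divisor $q$ of $e$, initially $1$, such that the second column of every semisimple denominator lies in

$$V_2=\{v\in\mathcal K_{f_2}:q\text{ divides }v\}.$$

Note that $V_1\subseteq V_2$. Reject if $V_1\times V_2$ contains no denominator. Otherwise compute the gcd $g$ of the determinants on $V_1\times V_2$. Both steps need only pairs of basis vectors. Reject if $g$ has a root of multiplicity at least three.

Let $p$ be a double root of $g$. A semisimple denominator must then vanish at $p$, with $v_1'(p)$ and $v_2'(p)$ independent. If some $u\in V_1$ had $u(p)\ne0$, then $\det[v_1,u]$ or $\det[u,v_2]$ would have a simple root at $p$, which is impossible. So we reject unless every double root of $g$ is a root of $e$.

If some double roots of $g$ are not yet roots of $q$, we include them in $q$ and repeat. If all of them are roots of $q$, then every pair in $V_1\times V_2$ vanishes there. A generic pair is then semisimple by Lemma II.4, and we accept.

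There are at most $f_1$ repetitions. Each $q$ is a monic rational divisor of the fixed polynomial $e$, so all bit sizes remain polynomial. ∎

## IV. Computational Complexity

We reduce from VERTEX COVER and PARTITION, which are NP-complete [15]. An instance of PARTITION consists of positive integers $\theta_0,\dots,\theta_\ell$, $\ell\ge1$, and asks whether $\sum_j\pm\theta_j=0$ for some choice of signs.

### A. Distinct Generators

The graph term in (4) can encode any simple graph.

**Theorem IV.1.** *Computing $r_D$ is NP-hard.*

*Proof:* Let $G$ be a simple graph on $\{1,\dots,n\}$. Put $\mu_i=n+i$ and $N=2n+1$. Choose sets $S_i$ of $\mu_i$ positive integers such that, for $i\ne j$, the sets $S_i$ and $S_j$ meet exactly when $ij$ is an edge. To do so, give each edge its own integer and fill up with unused ones. Let $g_i=\prod_{p\in S_i}(z-p)$. Let $X_k$ be block diagonal, its $i$th block being the column vector

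$$\Big(\sum_{p\in S_i}p^{k+t}\Big)_{0\le t\le2\mu_i-N}.$$

For $a<N$, a vector of degree at most $a$ lies in $\mathcal K_a$ exactly when its $i$th entry $v$ satisfies, for every $i$,

$$\sum_{p\in S_i}p^tv(p)=0,\qquad0\le t<2\mu_i-a .$$

For $a<\mu_i$ this forces $v=0$. For $a=\mu_i$ it forces $v\in\mathbb Cg_i$. For $a>\mu_i$ the solutions include $g_i$ and the interpolant with $v(p)=1/g_i'(p)$ on $S_i$, and these have no common root.

Thus $W_a(p)=\mathrm{span}\{e_i:\mu_i\le a\}$. The space $U_a(p)$ is the same, except that $e_i$ is missing when $a=\mu_i$ and $p\in S_i$. Hence $\sigma_a=\kappa_a=\#\{i:\mu_i\le a\}$. Condition (3) holds exactly when $a=\mu_i$, $b=\mu_j$, $i<j$ and $p\in S_i\cap S_j$. Theorem III.1 gives $r_D=\sum_i\mu_i+\tau(G)$. ∎

### B. Tensors Defined by Polynomial Matrices

Both reductions for $r_V$ use the following description of the shortest decompositions.

**Lemma IV.2.** *Let $D$ be a square polynomial matrix. Assume that $D_{ii}$ is monic of degree $d_i$, with $1\le d_i\le N$, and that $\deg D_{ij}<\min(d_i,d_j)$ for $i\ne j$. Define $\mathcal X$ by*

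$$D^{-1}=\sum_{k<N}X_kz^{-k-1}+O(z^{-N-1}),$$

*and put $\delta=\sum_id_i$. Then $r_V(\mathcal X)\ge\delta$. Equality holds if and only if $D+Y$ is semisimple for some polynomial matrix $Y$ with*

$$\deg Y_{ij}\le d_i+d_j-N-1, \tag{6}$$

*where a negative bound means $Y_{ij}=0$.*

*Proof:* Let $\Delta=\mathrm{diag}(z^{d_i})$. Both $D\Delta^{-1}$ and $\Delta^{-1}D$ are $I+O(z^{-1})$. Condition (6) says that $\Delta^{-1}Y\Delta^{-1}=O(z^{-N-1})$. It implies that $D+Y$ has the same form as $D$, and that

$$(D+Y)^{-1}-D^{-1}=-(D+Y)^{-1}YD^{-1}=O(z^{-N-1}).$$

If $D+Y$ is semisimple, then partial fractions give a decomposition of length at most $\delta$.

Conversely, given (1), put $H=B(zI-Z)^{-1}C^T=D^{-1}+O(z^{-N-1})$. Then $H\Delta=I+O(z^{-1})$. The polynomial matrix

$$S=\begin{bmatrix}zI-Z&C^T\\-B&0\end{bmatrix}$$

has $\det S=\det(zI-Z)\det H=z^{R-\delta}(1+O(z^{-1}))$. Hence $R\ge\delta$.

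If $R=\delta$, then $\det S=1$. The lower right block of $S^{-1}$, which is $H^{-1}$, is then polynomial. It is semisimple because $H$ has simple poles. Finally,

$$Y=H^{-1}-D=-H^{-1}(H-D^{-1})D=\Delta\,O(z^{-N-1})\,\Delta$$

satisfies (6). ∎

For rational $D$, the tensor $\mathcal X$ is computed in polynomial time by series expansion.

### C. Slices of Size Three

**Theorem IV.3.** *Deciding whether $r_V(\mathcal X)\le R$ is NP-hard for $N\times3\times3$ tensors.*

*Proof:* We start from interpolation with two admissible values per point, whose hardness is known from polynomial reconstruction [16]. Put $w_j=\theta_j\,j!\,(\ell-j)!$. Values $y(0),\dots,y(\ell)$ belong to a polynomial of degree less than $\ell$ exactly when

$$\sum_j\frac{(-1)^jy(j)}{j!\,(\ell-j)!}=0 .$$

So the PARTITION instance is solvable exactly when some such polynomial satisfies $y(j)^2=w_j^2$ for $0\le j\le\ell$.

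*Step 1: a system of determinants.* Let $k=2\ell-2$ and $h=\ell+1+3(2k+1)$. Define $M_j=\mathrm{diag}(w_j^2/2,-1)$ for $0\le j\le\ell$. Divide the remaining indices $j<h$ into three groups of size $2k+1$, labelled by $t\in\{0,1,-1\}$. On group $t$ put

$$M_j=\begin{bmatrix}t^2&t\\-t&0\end{bmatrix}.$$

For a $2\times2$ polynomial matrix $Y$ of degree at most $k$, consider the system

$$\det(Y(j)-M_j)=0,\qquad0\le j<h. \tag{7}$$

On group $t$ it says that the polynomial

$$\det Y+t(Y_{21}-Y_{12})+t^2(1-Y_{22}),$$

of degree at most $2k$, has $2k+1$ roots. The three groups together are therefore equivalent to

$$Y=\begin{bmatrix}y^2&y\\y&1\end{bmatrix},\qquad\deg y<\ell .$$

The equations with $j\le\ell$ then read $y(j)^2=w_j^2$. Thus (7) is solvable exactly when the instance is.

*Step 2: the tensor.* Let $g=\prod_{j=0}^{h-1}(z-j)$, and let $M(z)$ be the matrix of degree less than $h$ with $M(j)=M_j$. With $\Lambda=\mathrm{diag}(\lambda_1,\lambda_2)$ to be fixed below, put

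$$D=\begin{bmatrix}g^2&g\,e_1^T\\ g\,e_1&E\end{bmatrix},\qquad E=g\,(z^{2h}I_2+\Lambda)-M,\qquad N=6h-k-1 .$$

Lemma IV.2 applies with degrees $(2h,3h,3h)$ and $\delta=8h$. Since $k<h$, condition (6) allows exactly the addition to $E$ of a matrix $Y$ of degree at most $k$. Call the result $D_Y$. We have

$$\det D_Y=g^2\phi,\qquad\phi=\det(E+Y-e_1e_1^T),\qquad D_Y(j)=\begin{bmatrix}0&0\\0&Y(j)-M_j\end{bmatrix}.$$

If $D_Y$ is semisimple, then $\dim\ker D_Y(j)\ge2$ for each $j$, and (7) follows.

Conversely, let $Y$ solve (7). Then $\phi(j)=-(Y(j)-M_j)_{22}\in\{-1,-2\}$. So at each $j$ the order of $\det D_Y$ and the dimension of the kernel both equal two. Hence $D_Y$ is semisimple, provided that $\phi$ is squarefree.

*Step 3: the choice of $\Lambda$.* Fix a solution $Y$ of (7). The polynomial $\phi$ is monic of degree $6h$ in $z$ and has degree one in each $\lambda_i$. Its coefficient of $\lambda_1\lambda_2$ is $g^2$, and $\phi(j)\ne0$ at every root $j$ of $g$. By Lemma II.4, its discriminant $\Theta(\lambda_1,\lambda_2)$ is not identically zero. It has degree less than $12h$ in each variable, so $\Theta(\lambda,\lambda^{12h})$ is a nonzero polynomial in $\lambda$.

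The coefficients of $g$, $M$ and $y$ arise from products and interpolation at $0,\dots,h-1$. The discriminant is a determinant of order less than $12h$ in the coefficients of $\phi$ and $\phi'$. After clearing denominators, the coefficients of $\Theta$ therefore have at most $\beta$ bits. Here $\beta$ is a fixed polynomial in the input length and does not depend on the signs $y(j)=\pm w_j$. By Cauchy's root bound, $\lambda=2^{\beta+1}$ is not a root for any solution $Y$.

With $\Lambda=\mathrm{diag}(\lambda,\lambda^{12h})$, the tensor has polynomial size, and $r_V(\mathcal X)\le8h$ exactly when the instance is solvable. ∎

The bound $R\ge\delta$ in Lemma IV.2 does not use that $Z$ is diagonal, and $D^{-1}$ has a realization of order $\delta$ [12]. We have thus also proved the following. *For systems with three inputs and three outputs, it is NP-hard to decide whether some minimal partial realization has a diagonalizable state matrix.*

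### D. A Fixed Number of Slices

**Theorem IV.4.** *For each fixed $N\ge3$, deciding whether $r_V(\mathcal X)\le R$ is NP-hard for $N\times n\times n$ tensors.*

*Proof:* Put $d=N-1$ and $r=2(\ell+1)$. Index the coordinates of $\mathbb C^r$ by $j^+$ and $j^-$, $0\le j\le\ell$. We will specify *tests* $(u_t,v_t,\eta_t)\in\mathbb Q^r\times\mathbb Q^r\times\mathbb Q$ for $t=1,\dots,h$. Let $U$ have rows $u_t^T$, let $V$ have columns $v_t$, and put $E=\mathrm{diag}(\eta_t)$ and $\Pi=\mathrm{diag}(1,\dots,h)$. Apply Lemma IV.2 to

$$D=\begin{bmatrix}zI-\Pi&U&E\\0&z^dI_r&V\\0&0&zI-\Pi\end{bmatrix}.$$

Condition (6) allows exactly the addition of a matrix $Y$ of degree at most $d-2$ to the middle block. With $G=(z^dI+Y)^{-1}$ and $\Xi=(zI-\Pi)^{-1}$, the inverse of the resulting matrix is

$$\begin{bmatrix}\Xi&-\Xi UG&\Xi(UGV-E)\Xi\\0&G&-GV\Xi\\0&0&\Xi\end{bmatrix}. \tag{8}$$

If (8) has only simple poles, then the diagonal of its upper right block shows that, for every $t$,

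$$u_t^TG(z)v_t\text{ is regular at }z=t\text{ and has the value }\eta_t\text{ there}. \tag{9}$$

We use three groups of tests.

1. For each off-diagonal entry of $G$, we require the value zero at $dr$ points. The corresponding cofactor has degree less than $dr$. So $G$ is diagonal, and hence so is $Y$, say with entries $y_j^\pm$.

2. For each $j$, we take $u_t=v_t=e_{j^+}+e_{j^-}$ and require at $4d$ points that
$$\frac1{z^d+y_j^+}+\frac1{z^d+y_j^-}=\frac1{z^d+1}+\frac1{z^d+2}.$$
The difference of the two sides has a numerator of degree less than $4d$, so this is an identity. The right side has $2d$ distinct poles, so the two products of denominators agree. Comparing numerators gives $y_j^++y_j^-=3$, and then $y_j^+y_j^-=2$. Thus $\{y_j^+,y_j^-\}=\{1,2\}$.

3. In one last test, $u_t$ is the all-ones vector, $v_t=\sum_j\theta_j(e_{j^+}-e_{j^-})$ and $\eta_t=0$. Given the previous tests, this says that $\sum_j\theta_j(y_j^+-y_j^-)=0$.

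Thus $r_V(\mathcal X)\le2h+dr$ implies that the instance is solvable.

Conversely, a solution defines a diagonal $Y$ with entries in $\{1,2\}$ that passes all tests. The poles of $G$ are then simple, and none of them is a positive integer. The only possible double poles in (8) lie on the diagonal of the upper right block, and they cancel by (9). Hence $r_V(\mathcal X)=2h+dr$. ∎

### E. Classification of Formats

**Theorem IV.5.** *Fix bounds $\bar N\ge2$ and $\bar m,\bar n\ge1$, each an integer or $\infty$. Consider the problem of deciding whether $r_V(\mathcal X)\le R$ for rational tensors with $N\le\bar N$, $m\le\bar m$ and $n\le\bar n$. It is NP-hard if*

$$\min(\bar N,\bar m,\bar n)\ge3\quad\text{and}\quad\big(\bar N=\infty\ \text{ or }\ \bar m=\bar n=\infty\big).$$

*In every other case it is solvable in polynomial time.*

*Proof:* Hardness follows from Theorems IV.3 and IV.4. If $\bar N=2$, use Theorem III.3 and Corollary III.2. If $\min(\bar m,\bar n)\le2$, use Theorem III.4.

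In the remaining case, after transposition, $N$ and $n$ are bounded. Projecting the vectors $b_r$ onto the span of the columns of all slices reduces to $m\le Nn$, and $r_V\le Nn$. Only finitely many formats and values of $R$ remain. For each of them, quantifier elimination over $\mathbb C$ turns (1) into a fixed Boolean combination of polynomial equations in the entries of $\mathcal X$. ∎

## V. Conclusion

We have studied the length of a Vandermonde structured CPD beyond the range in which the decomposition is unique. For distinct generators it is given by (4) for every third-order tensor, and the only computational obstacle is a vertex cover problem on the levels. When generators may repeat, the length can be approximated within a factor 3 in polynomial time. Exact computation is then possible in polynomial time if one dimension is at most two, and is NP-hard already for slices of size $3\times3$ or for three slices.

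The results concern exact data and arbitrary complex generators. For generators restricted to the unit circle, (4) and the left side of (5) give lower bounds only. We do not know whether the factor 3 can be improved, or whether $r_V$ admits a polynomial-time approximation scheme.

## References

[1] M. Sørensen and L. De Lathauwer, "Blind signal separation via tensor decomposition with Vandermonde factor: Canonical polyadic decomposition," *IEEE Trans. Signal Process.*, vol. 61, no. 22, 2013.

[2] N. D. Sidiropoulos and X. Liu, "Identifiability results for blind beamforming in incoherent multipath with small delay spread," *IEEE Trans. Signal Process.*, vol. 49, no. 1, 2001.

[3] B. Ning *et al.*, "Tensor decomposition in wireless communications: From mathematical foundations to practical implementation for 6G MIMO-OFDM systems," arXiv:2612.00412, 2026.

[4] J. Håstad, "Tensor rank is NP-complete," *J. Algorithms*, vol. 11, no. 4, 1990.

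[5] C. J. Hillar and L.-H. Lim, "Most tensor problems are NP-hard," *J. ACM*, vol. 60, no. 6, 2013.

[6] R. E. Kalman, "On minimal partial realizations of a linear input/output map," in *Aspects of Network and System Theory*. Holt, Rinehart and Winston, 1971.

[7] A. J. Tether, "Construction of minimal linear state-variable models from finite input-output data," *IEEE Trans. Autom. Control*, vol. 15, no. 4, 1970.

[8] G. Comas and M. Seiguer, "On the rank of a binary form," *Found. Comput. Math.*, vol. 11, no. 1, 2011.

[9] J. Ja'Ja', "Optimal evaluation of pairs of bilinear forms," *SIAM J. Comput.*, vol. 8, no. 3, 1979.

[10] T. Sumi, M. Miyazaki, and T. Sakata, "Rank of 3-tensors with 2 slices and Kronecker canonical forms," arXiv:0808.1167, 2008.

[11] S. Feldmann and G. Heinig, "Vandermonde factorization and canonical representations of block Hankel matrices," *Linear Algebra Appl.*, vol. 241–243, 1996.

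[12] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.

[13] A. K. Lenstra, H. W. Lenstra, and L. Lovász, "Factoring polynomials with rational coefficients," *Math. Ann.*, vol. 261, 1982.

[14] B. Beckermann and G. Labahn, "A uniform approach for the fast computation of matrix-type Padé approximants," *SIAM J. Matrix Anal. Appl.*, vol. 15, no. 3, 1994.

[15] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum, 1972.

[16] O. Goldreich, R. Rubinfeld, and M. Sudan, "Learning polynomials with queries: The highly noisy case," *SIAM J. Discrete Math.*, vol. 13, no. 4, 2000.
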